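# Oblique Margins: Unsupervised Halfspace Learning in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Vempala showed that a slab deleted from an unknown affine image of a product distribution $q^{\otimes d}$, with $q$ symmetric and logconcave, can be found from unlabeled samples in polynomial time. Their slab must be normal to one of the independent components. We remove this requirement. If the slab has mass at least $\epsilon$ and each side of it has constant mass, we recover it to accuracy $\delta$ in time $\mathrm{poly}(d,1/\epsilon,1/\delta)$, whatever its direction. When the two sides differ in mass by at least $\rho$, independence is also unnecessary: we handle every centrally symmetric logconcave distribution, with unknown center, in time $\mathrm{poly}(d,1/\epsilon,1/\rho,1/\delta)$. For sides of equal mass, no statistical query algorithm achieves this generality. The algorithm improves a candidate normal using singular vectors of re-weighted moments. Its analysis rests on dimension-free estimates for hyperplane sections of logconcave distributions.

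## 1 Introduction

An empty slab in a data set suggests a classification even when no labels are given. Cao and Vempala [CV23] made this algorithmic. They take $d$ independent copies of a symmetric logconcave variable, delete an interval from the range of one copy, and apply an unknown affine map. Re-weighted first and second moments then locate the deleted slab.

In that model the label depends on a single latent feature. For Gaussian features this loses no generality. For the uniform distribution on a cube, it allows only $d$ directions. This leads to our question: *does the margin have to be aligned with an independent component?*

**Definition 1 (Distribution with $(\epsilon,\beta)$-Margin).** Let $Q$ be a logconcave density on $\mathbb R^d$, let $u$ be a unit vector, and let $a<b$. Put
$$S_-=\{u\cdot x<a\},\qquad S=\{a\le u\cdot x\le b\},\qquad S_+=\{u\cdot x>b\}.$$
Suppose $Q(S)\ge\epsilon$ and $Q(S_\pm)\ge\beta$, and let $P$ be $Q$ conditioned on $S_-\cup S_+$. We say that $P$ has an *$(\epsilon,\beta)$-margin* with *ambient distribution* $Q$. Its *imbalance* is $|P(S_+)-P(S_-)|$.

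**Problem.** Given samples from $P$, output a halfspace that classifies $S_-$ against $S_+$ with error at most $\delta$, up to swapping labels. Also output a unit vector within $\delta$ of $\pm u$, in coordinates where $P$ is isotropic.

An oblique slab generally destroys independence, so re-weighted moments no longer factor into one-dimensional integrals. Moreover, deleting mass $\epsilon$ moves the mean and covariance by about $\epsilon$. The error made in undoing the affine map is therefore as large as the signal.

### 1.1 Results and techniques

Throughout, $\beta>0$ is a fixed constant, and polynomial bounds may depend on it. Our algorithm has three steps.

1. Make the data isotropic.
2. Improve a list of candidate normals, using re-weighted moments, until one has error comparable to the width of the slab.
3. Restrict the data to a thin window around each candidate. In the right window the margin is wide, and a spectral method finishes.

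**Theorem 1 (Main).** *Let $Q$ be an unknown invertible affine image of $q^{\otimes d}$, where $q$ is an unknown symmetric logconcave density. An $(\epsilon,\beta)$-margin in any direction can be learned, with probability $0.9$, using $\mathrm{poly}(d,1/\epsilon,1/\delta)$ time and samples.*

Only nearly centered slabs require the product structure.

**Theorem 2 (Symmetry Suffices for Unequal Classes).** *Let $Q$ be any logconcave density that is centrally symmetric about an unknown point. An $(\epsilon,\beta)$-margin with imbalance at least $\rho$ can be learned, with probability $0.9$, using $\mathrm{poly}(d,1/\epsilon,1/\rho,1/\delta)$ time and samples.*

A standard moment-matching argument shows that Theorem 2 needs the imbalance, and that Theorem 1 needs identical marginals.

**Proposition 3.** *For every $k$ there are $\epsilon,\delta>0$ with the following property. Any statistical query algorithm that learns $(\epsilon,1/4)$-margins of imbalance zero needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $O_k(d^{-k/4})$. This holds even if $Q$ is a rotated product of symmetric logconcave densities.*

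To explain Step 2, let $w$ be a candidate and write $u=w\cos\theta+v\sin\theta$ with $v\perp w$. We find a moment tensor that has a constant fraction of its Frobenius norm in direction $v$. One of its $O(1)$ leading singular vectors then reduces $\theta$ by a constant factor. Trying all of them for $O(\log(1/\epsilon))$ rounds gives a list of polynomial size. For this to work, the constants must be independent of $d$, $\epsilon$ and $\theta$.

For an off-center slab we use odd moments, to which $Q$ contributes nothing apart from the error in its center. For a centered slab we prove that $u$ satisfies an approximate eigenvector equation for the covariance re-weighted by $\|x\|^2$. The equation contains a diagonal correction, which we estimate from the points near the candidate hyperplane.

Our results are narrower than [CV23] in one respect: there, the sides may have mass as small as $\epsilon$. We have not optimized exponents, and some constants come from a compactness argument.

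### 1.2 Related Work

The closest work is [CV23]. Re-weighted covariances go back to Cardoso's method for independent component analysis [Car89]. They were later used for Gaussian mixtures [BV08] and non-Gaussian component analysis [TV18]. Clustering algorithms for Poincaré mixtures [KS17] need the means to be separated by a sufficiently large multiple of the spread, which a thin margin does not provide. Third moments recover a halfspace that truncates an unknown Gaussian [LMZ24, LSSW26]. In Theorem 2, by contrast, the ambient family is nonparametric. Baum [Bau90] exploited symmetry about a known center in supervised learning.

We borrow several ideas. Walking along leading singular directions of moment tensors appears in [DKKTZ22], for labeled Gaussian data. Restricting to a window is margin-based localization [BL13]. The bound on Appell tensors follows [KS17], and our section estimate uses McCann's displacement interpolation [McC97]. The warm-up minimizes a Dirichlet quotient over polynomials, as in slow feature analysis [WS02]. Finally, we rely on the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [BKL26, BK26].

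## 2 Warm-up: Wide Margins

We first treat slabs of constant mass, where no symmetry is needed. This case follows quickly from the KLS theorem, and we use it as a subroutine.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\beta$. All polynomials in $x$ have degree $O(1)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and error terms are measured in this norm unless stated otherwise. We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm. Let $\tau=u\cdot x$, let $f$ be its density under $Q$, and put $\gamma=b-a$ and $Z=1-Q(S)$.

### 2.1 Algorithm

The following lemma, proved in Section 4.2, converts approximate labels into an approximate normal.

**Lemma 1 (From Labels to the Normal).** *Let $P$ have an $(\epsilon,\beta)$-margin. Given a classifier that labels $S_\pm$ by $\pm$ with error at most $\eta$, we can compute a unit vector within $O(\eta^{1/8})$ of $u$. This takes time $\mathrm{poly}(d,1/\eta)$ and fails with probability at most $\eta$.*

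> **Algorithm 1: Wide Margins**
>
> - (Isotropize) Normalize the data by the empirical mean and covariance.
> - (Cluster) Among nonconstant polynomials $p$ of degree at most $k_0$, minimize the empirical value of $\mathbb E\|\nabla p\|^2/\operatorname{Var}p$. Threshold $p$ at its empirical mean, and apply Lemma 1 to obtain $w$.
> - (Refine) For each $\zeta$ in a grid of $O(1)$ thresholds, start from $w$ and repeat $O(\log(1/\delta))$ times: replace $w$ by the output of Lemma 1 on $\operatorname{sign}(w\cdot x-\zeta)$.
>
> **Return** the resulting vectors.

### 2.2 Analysis

**Theorem 4 (Wide Margins).** *Let $P$ have a $(\beta,\beta)$-margin, with any logconcave $Q$. For a suitable constant $k_0$, Algorithm 1 runs in time $\mathrm{poly}(d,1/\delta)$. With probability $0.99$, one of its $O(1)$ outputs is within $\delta$ of $\pm u$.*

We use three known facts throughout the paper.

**Fact A** [LV07]. Marginals and convex restrictions of logconcave densities are logconcave. In dimension one or two, a logconcave density with mean $m$ and covariance $\asymp I$ is $\lesssim e^{-c\|x-m\|}$, and is $\gtrsim1$ on a ball of constant radius about $m$. In dimension one, its value at any point is $\gtrsim$ the smaller tail mass at that point.

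**Fact B** [CW01]. For logconcave $Q$, the $L^r(Q)$ norms of a polynomial $p$ are comparable for $1\le r\le O(1)$. Also, $\mathbb E_Q[p^2\mathbf 1_E]\gtrsim\|p\|_Q^2$ whenever $Q(E)\gtrsim1$.

**Fact C** (KLS; [BKL26, Theorem 1.1]). For logconcave $Q$ and locally Lipschitz $F$, we have $\operatorname{Var}_QF\le C\|\operatorname{Cov}Q\|_{\rm op}\,\mathbb E_Q\|\nabla F\|^2$, with $C$ universal.

After isotropizing, Fact B shows that $P$, $Q$ and the two classes all have covariance $\asymp I$. By Fact A, for some constant $c_0>0$,
$$f\asymp1\ \text{ on }[a-2c_0,\,b+2c_0],\qquad |a|,|b|\lesssim1,\qquad \gamma\asymp Q(S).\tag{2.1}$$

*Proof of Theorem 4.* Fix a small constant $\eta$. Since $\gamma\gtrsim1$, some member $\chi$ of a fixed finite family of smooth bumps of integral one is supported in $(a,b)$. Polynomials are dense in $L^2(e^{-c|s|}ds)$. So a univariate polynomial $p$ of constant degree satisfies $\|p'(\tau)-\chi(\tau)\|_Q^2\le\eta$.

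On the support of $P$, the bump vanishes and its primitive is the indicator of $S_+$. Hence $\mathbb E_Pp'(\tau)^2\lesssim\eta$. Applying Fact C to the difference between $p$ and the primitive gives $\operatorname{Var}_Pp(\tau)\gtrsim1$.

By Fact B and Chebyshev's inequality, $d^{O(k_0)}$ samples estimate both quadratic forms in the quotient within a factor of two. So the empirical minimizer, scaled to variance one, has $\mathbb E_P\|\nabla p\|^2\lesssim\eta$. By Fact C its variance in each class is $O(\eta)$. The class means therefore differ by at least one, and each is at distance at least $\beta$ from the overall mean. The classifier has error $O(\eta)$.

Now suppose $\|w-u\|\le\theta$, replacing $u$ by $-u$ if necessary. Let $\zeta$ be within $\gamma/4$ of $(a+b)/2$. Then $\operatorname{sign}(w\cdot x-\zeta)$ has error $O(e^{-c/\theta})$, which is at most $\theta^{16}$ for small $\theta$. Lemma 1 returns a vector within $O(\theta^2)\le\theta/2$ of $u$. The initial $\theta$ is small enough if $\eta$ is. ∎

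## 3 General Case: Thin Margins

Now let $Q$ be centrally symmetric. In the analysis we put its center at the origin and orient $u$ so that $a+b\ge0$. Define
$$\mu=\mathbb E_Px,\qquad \bar x=x-\mu,\qquad A=-u\cdot\mu=\frac1Z\int_{|a|}^b sf(s)\,ds\asymp\gamma(a+b).$$
The imbalance equals $Q(-b<\tau<a)/Z\lesssim a+b$. Thus imbalance $\rho$ implies $A\gtrsim\epsilon\rho$.

### 3.1 Algorithm

To a unit vector $w$ and an angle $\tilde\theta$ we attach two families of moments.

**Off-center moments.** Define the symmetric Appell tensors $H_k$ by
$$e^{\xi\cdot x}/\mathbb E_Pe^{\xi\cdot\bar x}=\sum_k\langle H_k(x),\xi^{\otimes k}\rangle/k!.$$
For $i\ge0$ and $k\ge1$ with $i+k\le9$, let $F_{ik}(x)=(w\cdot x)^iH_k(x)$. The family consists of
$$R_{ik}=\mathbb E_PF_{ik}(\bar x),\qquad V_{ik}=\tfrac12\mathbb E_P[F_{ik}(\bar x)-F_{ik}(-\bar x)],\qquad Y(w)=\mathbb E_P[\bar x\,g(w\cdot\bar x-A)].$$
Here $g(s)=re^{-\Lambda r^2}-\lambda r^2$ with $r=s^2-b^2$. The constant $\Lambda$ is large, and $\lambda$ is chosen so that $\mathbb E_Pg(\tau)=0$.

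**Centered moments.** Let $\kappa$ be the excess kurtosis of $q$, and let $\alpha=Q(S)/Z$. Let $T$ be the fourth cumulant tensor of $P$, and put
$$W=\frac1\alpha\Big(\sum_jT(e_j,e_j,\cdot,\cdot)-\kappa I\Big).$$
For isotropic $P$, the sum equals $\mathbb E_P[\|\bar x\|^2\bar x\bar x^\top]-(d+2)I$.

For a large constant $L$, set $\ell_1=\tilde\theta/L$ and $\ell_2=L\tilde\theta$. Let $\Sigma_i$ be the expectation of $\bar x\bar x^\top$ under the distribution proportional to $e^{-(w\cdot\bar x)^2/\ell_i^2}P$. With $\Pi=I-ww^\top$, the family consists of
$$W,\qquad T(w,\cdot,\cdot,\cdot),\qquad \Sigma_1-\Sigma_2,\qquad \Pi\big[Ww-T(\hat M,w,\cdot)\big]\ \text{ for }\hat M\in\{0,\ \Sigma_1-I\}.$$
The matrix $\hat M$ is contracted with two indices of $T$.

We view an order-$k$ tensor as a $d\times d^{k-1}$ matrix. The algorithm needs $O(1)$ bounded scalars that it does not know: $A,b,\lambda,\kappa,\alpha,\gamma$, and the midpoint $\zeta$ of the slab. It tries all their values on an inverse-polynomial grid.

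> **Algorithm 2: Thin Margins**
>
> - (Isotropize) Normalize the data by the empirical mean and covariance.
> - (Branch) Let $\mathcal L_0=\{\pm e_1\}$ and $\theta_j=\frac\pi2(1-c_1)^j$. While $\theta_j\ge2C_1\gamma$, form $\mathcal L_{j+1}$ as follows. For each $w\in\mathcal L_j$, estimate each moment $X$ in the chosen family, with $\tilde\theta=\theta_j$. Keep $w$, and add the normalized vectors $w\pm c_2\theta_jz$ for the $O(1)$ leading left singular vectors $z$ of $\Pi X$.
> - (Zoom) For each $w$ in the last list, run Algorithm 1 on the samples with $|w\cdot x-\zeta|\le C_2\gamma$. Also run it on all the samples.
> - (Select) Among the outputs, with thresholds from a grid, find a hyperplane that has a nearly empty neighborhood and empirical mass at least $\beta/2$ on each side.
>
> **Return** this halfspace and the normal obtained from it by Lemma 1.

Each round uses fresh samples. Runs that exceed a fixed polynomial budget are abandoned.

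### 3.2 Analysis

Write $u=w\cos\theta+v\sin\theta$, where $v\perp w$ is a unit vector. A tensor $X$ *reveals $v$ at scale $\sigma$* if
$$\|X\|\lesssim\sigma\qquad\text{and}\qquad\|v^\top X\|\gtrsim\sigma.$$
The next two lemmas are the core of the paper. They hold for a sufficiently small constant $\gamma_0$ and a sufficiently large constant $C_1$. We prove them in Sections 4.3 and 4.4.

**Lemma 2 (Off-Center Slab).** *Let $Q$ be centrally symmetric, with $a+b>0$ and $\gamma\le\gamma_0$. If $C_1\gamma\le\theta\le\pi/2$, then an off-center moment reveals $v$ at a scale $\sigma\gtrsim A\gamma$.*

**Lemma 3 (Centered Slab).** *Let $Q$ be as in Theorem 1, with $a+b=0$ and $\gamma\le\gamma_0$. Suppose $P$ is isotropic up to a sufficiently small error $\mathrm{poly}(\epsilon/d)$. If $C_1\gamma\le\theta\le\pi/2$ and $\theta\le\tilde\theta\le2\theta$, then a centered moment reveals $v$ at a scale $\sigma\gtrsim\gamma$.*

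We also use the following trace inequality, proved in Section 4.1. If a hyperplane $\mathcal H$ has constant $Q$-mass on each side, then every polynomial $p$ satisfies
$$\mathbb E_Q[p^2\mid x\in\mathcal H]\lesssim\|p\|_Q^2.\tag{3.1}$$

*Proof of Theorem 2.* Run Algorithm 2 with the off-center moments. If $\gamma\ge\gamma_0/2$, Theorem 4 applies directly to $P$, with a smaller constant in place of $\beta$, and only the selection step remains. So assume $\gamma<\gamma_0/2$, and consider the grid point nearest to the true scalars.

*Branch.* The moments are smooth functions of these scalars and of $\mu$, with polynomially bounded derivatives. By Chebyshev's inequality and a union bound, polynomially many samples estimate all of them to within a small fraction of $\sigma$. Such errors preserve revealing.

We claim that $\mathcal L_j$ contains a vector at angle $\theta\le\theta_j$ from $u$. This holds for $j=0$. If $\theta\le\theta_j/2$, keeping that vector suffices for the next round. Otherwise some moment $X$ reveals $v$, and so does $\Pi X$.

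Let $\sigma_i$ and $z_i$ be the singular values and left singular vectors of $\Pi X$. Then
$$\sum_i\sigma_i^2\lesssim\sigma^2,\qquad \sum_i\sigma_i^2(z_i\cdot v)^2\gtrsim\sigma^2.$$
The indices $i>n$ contribute $O(\sigma^2/n)$ to the second sum. So one of the first $O(1)$ singular vectors, with the right sign, satisfies $z\perp w$ and $z\cdot v\gtrsim1$. For $t=c_2\theta_j$ with $c_2$ small,
$$u\cdot\frac{w+tz}{\sqrt{1+t^2}}=\frac{\cos\theta+t(z\cdot v)\sin\theta}{\sqrt{1+t^2}}\ge\cos\theta+\Omega(\theta_j^2).$$
The angle drops by $\Omega(\theta_j)$, which proves the claim for small $c_1$.

There are $O(\log(1/\epsilon))$ rounds, and each enlarges the list by a constant factor. The last list has polynomial size and contains a vector $w$ with $\|w-u\|\lesssim\gamma$.

*Zoom.* Consider a section $\{\tau=s\}$ with $s\in[a-\gamma,b+\gamma]$. By (3.1), the conditional second moment of $(w-u)\cdot x$ on it is $O(\gamma^2)$. For large $C_2$, at least half of the section's mass lies in the window. Hence each of $S_-$, $S$ and $S_+$ meets the window in $Q$-mass $\gtrsim\gamma$, while the window has $Q$-mass $\lesssim\gamma$.

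The window is convex, so the conditioned distribution has a $(\beta',\beta')$-margin with $\beta'\gtrsim1$. Theorem 4 applies to it. Its density is $\lesssim Q/\gamma$, so its covariance lies between $\Omega(\gamma^2)I$ and $O(1/\gamma)I$. Undoing its isotropization loses only a factor $\mathrm{poly}(1/\gamma)$. We obtain a candidate within any prescribed inverse-polynomial distance of $\pm u$.

*Select.* Use thresholds $t$ on a grid of mesh $c\epsilon\le\gamma/8$. Accept $(w,t)$ if the band $\{|w\cdot x-t|\le c\epsilon\}$ has empirical mass at most $\eta$ and both sides have empirical mass at least $\beta/2$. A sufficiently accurate candidate passes, by Chebyshev's inequality.

Conversely, suppose $(w,t)$ passes. For each class, the marginal density along $w$ is $O(\eta/\epsilon)$ somewhere in the band. By Fact A, all but $O(\eta/\epsilon)$ of that class lies on one side. Both sides have constant mass, so the classes lie on opposite sides. Taking $\eta$ to be a small multiple of $\epsilon\delta^8$ and applying Lemma 1 completes the proof. ∎

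*Proof of Theorem 1.* Branch separately with each family of moments, and pool the lists. As before, we may assume $\gamma<\gamma_0/2$. Let $n=\mathrm{poly}(d,1/\epsilon)$ be the number of samples needed to isotropize and to branch with the centered moments. Set $\rho=\min\{\epsilon,1/(100n)\}$.

If the imbalance is at least $\rho$, the proof of Theorem 2 applies. Otherwise $a<0$, because $a\ge0$ would give $Q(-b<\tau<a)\ge Q(S)\ge\epsilon$. Then $P$ is within total variation $\rho$ of the distribution obtained by deleting $\{|\tau|\le b\}$. That slab is centered, has the same normal, and has width between $\gamma$ and $2\gamma$.

The two $n$-samples can be coupled to agree with probability $0.99$. By Lemma 3, branching then produces a vector within $O(\gamma)$ of $u$. The remaining steps are unchanged. ∎

## 4 Proofs

### 4.1 Preliminaries: Sections of Logconcave Distributions

For a function $F$, let $G_F(s)=\int_{\tau=s}FQ$, so that $G_1=f$.

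**Lemma 4 (Sections).** *Let $F(x)=p(x)\psi(w\cdot x)$, where $p$ is a polynomial, $\|w\|\le1$, and $|\psi(t)|+|\psi'(t)|\le B(1+|t|)^{O(1)}$. Then for $s,t\in[a-c_0,b+c_0]$,*
$$|G_F(s)|\lesssim B\|p\|_Q,\qquad |G_F(s)-G_F(t)|\lesssim B\|p\|_Q\,|s-t|.$$

*Proof.* Let $s'=s\pm c_0$. Identify the two hyperplanes with $u^\perp$, and couple $X_0\sim Q(\cdot\mid\tau=s)$ and $X_1\sim Q(\cdot\mid\tau=s')$ by the Brenier map. The point $X_h=(1-h)X_0+hX_1$ lies in the section at $s_h=(1-h)s+hs'$.

By [McC97], the densities $\varrho_h$ of these points satisfy $\varrho_h(X_h)\le\varrho_0(X_0)^{1-h}\varrho_1(X_1)^h$ almost surely. Since $Q$ is logconcave, every $\Phi\ge0$ therefore satisfies
$$G_\Phi(s_h)\ge f(s)^{1-h}f(s')^h\,\mathbb E\Phi(X_h).\tag{4.1}$$

Take $\Phi=p^2$ and integrate over $h\in[0,1]$. By (2.1), $\mathbb E\int_0^1p(X_h)^2dh\lesssim\|p\|_Q^2$. The map $h\mapsto p(X_h)$ is a univariate polynomial of bounded degree, and all norms on such polynomials are equivalent. Hence
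$$\mathbb E\sup_h\Big(p(X_h)^2+\big(\tfrac d{dh}p(X_h)\big)^2\Big)\lesssim\|p\|_Q^2.$$
Apply the same bound to powers of $w\cdot x$ and use Cauchy–Schwarz. This gives
$$\mathbb E\sup_h\big(|F(X_h)|+|\tfrac d{dh}F(X_h)|\big)\lesssim B\|p\|_Q.$$
The first claim follows by taking $h=0$.

Now let $\Phi$ be the positive or negative part of $F$. Since $(f(s')/f(s))^h\ge1-O(h)$, inequality (4.1) yields
$$G_\Phi(s_h)\ge G_\Phi(s)-O(hB\|p\|_Q).$$
Exchanging the roles of the two sections gives the reverse inequality. ∎

The proof allows $a=b$. Applying the lemma to $p^2$ and using Fact B gives (3.1), which is an affine-invariant statement.

Two more estimates will be useful. First, if $z$ is a unit vector with $|z\cdot u|\le1/2$, then $(\tau,z\cdot x)$ has bounded density. Together with (2.1), this gives
$$G_{(z\cdot x)^2}(s)\gtrsim1\qquad(a\le s\le b).\tag{4.2}$$
Second, let $Q$ be symmetric, and let $F$ be odd and as in Lemma 4. The lemma applies on $[-b,b]$ and $G_F$ is odd. Therefore, for $|s|\le b$,
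$$|G_F(s)|\lesssim B\|p\|_Q|s|,\qquad \mathbb E_PF=-\frac1Z\int_{|a|}^bG_F(s)\,ds=O(AB\|p\|_Q).\tag{4.3}$$
In particular, $\|\mu\|\lesssim A\lesssim\gamma$.

### 4.2 From Labels to the Normal

*Proof of Lemma 1.* We may assume $\eta$ is small. Let $m_\pm$ be the class means and $z=m_+-m_-$. Then $\|z\|\lesssim1$. Also $u\cdot z\gtrsim1$, because $\tau$ has bounded density in each class. Define
$$\Psi(w,a',b')=\mathbb E_P\big[\mathbf 1_{S_-}(w\cdot x-a')_++\mathbf 1_{S_+}(b'-w\cdot x)_+\big].$$
Put $\xi=\eta^{1/4}$. Using the predicted labels, form empirical versions $\hat z$ and $\hat\Psi$. By Cauchy–Schwarz and uniform convergence, their errors are $O(\xi^2)$ for all $(w,a',b')$ in a large ball of constant radius. In this ball, solve the convex program
$$\text{maximize }\ b'-a'-\hat\Psi(w,a',b')/\xi\quad\text{ subject to }\ w\cdot\hat z=1$$
to accuracy $\xi$.

The point $(u,a,b)/(u\cdot\hat z)$ is feasible and has $\Psi=0$. So the solution, multiplied by $u\cdot\hat z$, satisfies
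$$|(w-u)\cdot z|\lesssim\xi^2,\qquad b'-a'\ge\gamma-O(\xi),\qquad\Psi\lesssim\xi.$$
Let $x_-$ and $x_+$ be the points where the segment $[m_-,m_+]$ meets $\{\tau=a\}$ and $\{\tau=b\}$. Then $w\cdot(x_+-x_-)=\gamma+O(\xi^2)$. Hence one of $w\cdot x_--a'$ and $b'-w\cdot x_+$ is at least $-O(\xi)$. The cases are symmetric, so assume the first.

Let $\theta e$, with $e$ a unit vector, be the component of $w$ orthogonal to $u$. Project onto the plane spanned by $u$ and $e$. By Fact A applied to each class, the marginal of $Q$ is $\gtrsim1$ on discs of a constant radius $r_0$ about $m_\pm$. By logconcavity, the same holds about $x_-$.

Suppose $\theta\ge C\xi$ for a large constant $C$. For small $c$, the rectangle
$$\{x_--su+te:\ 0<s\le c\theta,\ r_0/4\le t\le r_0/2\}$$
lies in $S_-$ and has mass $\gtrsim\theta$. On it, $w\cdot x-a'\gtrsim\theta$. Thus $\Psi\gtrsim\theta^2$.

In all cases $\theta\lesssim\sqrt\xi$. Together with $|(w-u)\cdot z|\lesssim\xi^2$, this gives $\|w-u\|\lesssim\sqrt\xi$. We output $w/\|w\|$. ∎

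### 4.3 Off-Center Slabs

We prove Lemma 2. For small angles, the re-weighted mean $Y(w)$ reveals $v$. For the remaining angles, one of $R_{ik}$ and $V_{ik}$ does.

#### 4.3.1 Small angles

Let $r=\tau^2-b^2$. Since $f$ is bounded, $\mathbb E_Pr^2\gtrsim1$, so $|\lambda|\lesssim\Lambda^{-1/2}$. We have
$$g'(\tau)=2\tau\big[(1-2\Lambda r^2)e^{-\Lambda r^2}-2\lambda r\big].$$
The first term in brackets is bounded. As $\Lambda\to\infty$, it tends to zero uniformly outside the event $|r|\le\Lambda^{-1/4}$, whose probability is $O(\Lambda^{-1/8})$. Thus $\|g'(\tau)\|_Q\to0$, uniformly over instances.

For $|a|\le s\le b$ we have $|s^2-b^2|\lesssim\gamma$. If $\gamma_0$ is small relative to $\Lambda$, then on this interval $|g(s)|\lesssim\gamma$ and $s\le g'(s)\le3s$.

We expand $Y$ around $u$. Note that $u\cdot\bar x-A=\tau$. Since $\mathbb E_Pg(\tau)=0$, equation (4.3) gives
$$Y(u)=-\frac1Z\int_{|a|}^bg(s)G_x(s)\,ds=O(A\gamma).$$
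In operator norm, the first derivative satisfies
$$DY(u)=\mathbb E_P[\bar x\bar x^\top g'(\tau)]=-\frac1Z\int_{|a|}^bg'(s)G_{xx^\top}(s)\,ds+O\big(A\|g'(\tau)\|_Q\big).$$
By Lemma 4, $\|DY(u)\|_{\rm op}\lesssim A$. By (4.2), we can fix $\Lambda$ so large that $-v^\top DY(u)v\gtrsim A$ whenever $\theta\le1/2$.

The second derivative at $w'\in[u,w]$, tested on unit vectors $z_1,z_2,z_3$, equals
$$\mathbb E_P\Big[\prod_{i=1}^3(z_i\cdot\bar x)\,g''\big(w'\cdot x+(u-w')\cdot\mu\big)\Big].$$
Replacing $\mu$ by zero changes this by $O(A)$. The resulting integrand is odd, so its expectation is $O(A)$ by (4.3).

Since $u-w=v\sin\theta+O(\theta^2)$, Taylor's theorem gives
$$Y(w)=-\sin\theta\,DY(u)v+O\big(A(\gamma+\theta^2)\big).$$
Hence $Y(w)$ reveals $v$ at scale $A\theta$ for $C_1\gamma\le\theta\le\theta_*$, where $\theta_*$ is a small constant.

#### 4.3.2 Large angles

**Upper bounds.** For $k\ge1$ and a symmetric tensor $E$, the generating function gives
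$$\mathbb E_PH_k(\bar x)=0,\qquad \partial_j\langle H_k,E\rangle=k\langle H_{k-1},E(e_j,\cdot)\rangle.$$
Facts B and C give a Poincaré inequality for polynomials under $P$. Induction on $k$ yields
$$\|\langle H_k(\bar x),E\rangle\|_Q\lesssim\|E\|.\tag{4.4}$$
By Cauchy–Schwarz, $\|R_{ik}\|\lesssim1$.

Let $p=\langle F_{ik},E\rangle$ with $\|E\|=1$. By (4.4), the product rule and Fact B, $\|(\partial_e^jp)(\bar x)\|_Q\lesssim1$ for every unit $e$ and every $j\ge0$. Taylor's formula gives the same bounds with $x$ in place of $\bar x$. By symmetry of $Q$, they also hold for the odd part $p_{\rm odd}$. Therefore (4.3) gives
$$\langle V_{ik},E\rangle=\mathbb E_Pp_{\rm odd}(x-\mu)=\mathbb E_Pp_{\rm odd}(x)+O(\|\mu\|)=O(A).$$
So $\|V_{ik}\|\lesssim A$.

**Lower bound.** It remains to show that, for $\theta\ge\theta_*$ and small $\gamma$, one of the numbers
$$\langle R_{ik},v^{\otimes k}\rangle,\qquad \langle V_{ik},v^{\otimes k}\rangle/A\tag{4.5}$$
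is bounded away from zero. Suppose not. Then there is a sequence of instances, of any dimensions, along which $\gamma$ and all the numbers (4.5) tend to zero.

Put $s=w\cdot x$ and $y=v\cdot x$, so that $\tau=s\cos\theta+y\sin\theta$. For polynomials $F(s,y)$ of degree at most nine, define
$$N(F)=-\mathbb E_PF_{\rm odd}(s,y)/A,\qquad m=-(w\cdot\mu,\ v\cdot\mu)/A.$$
Both are bounded, by (4.3). Pass to a subsequence along which $N,m,\theta,b$ converge. We may also assume that the law of $(s,y)$ under $Q$ converges, with all moments, to a symmetric logconcave density $Q_\infty$ on $\mathbb R^2$. The moments under $P$ have the same limits. We keep the same names for the limiting objects.

The functional $N$ vanishes on even polynomials. With $r=\tau^2-b^2$, it satisfies
$$N(\tau)=1,\qquad N(rF)=0\quad(\deg F\le7).\tag{4.6}$$
The second identity follows from (4.3), since $|r|\lesssim\gamma$ on the slab. Taylor's formula also gives
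$$\mathbb E_PF_{\rm odd}(w\cdot\bar x,v\cdot\bar x)/A\ \longrightarrow\ \mathbb E_{Q_\infty}\partial_mF-N(F).$$

The polynomials $\langle H_k,v^{\otimes k}\rangle$ converge to monic, centered polynomials in $y$ of degree $k$. So the vanishing of (4.5) means that
$$\mathbb E_{Q_\infty}[\varphi(s)\psi(y)]=0,\qquad N(\varphi\psi)=\mathbb E_{Q_\infty}\partial_m(\varphi\psi)\tag{4.7}$$
whenever $\mathbb E_{Q_\infty}\psi=0$ and $\deg\varphi+\deg\psi\le9$.

*Case 1: $\theta=\pi/2$.* Then $\tau=y$ and $m_2=1$. Take $\varphi=1$ and $\psi=y(y^2-b^2)^2$. By (4.6) and (4.7), $\mathbb E_{Q_\infty}\psi'=0$. However, if $f$ now denotes the limiting density of $y$, then
$$\mathbb E_{Q_\infty}\psi'=2\int_0^\infty\psi\,d(-f)>0.$$
Indeed, $f$ is nonincreasing on $[0,\infty)$ and has mass at least $\beta$ beyond $b$. This is a contradiction.

*Case 2: $\theta_*\le\theta<\pi/2$.* Let $\varphi_i(s)$ and $\psi_j(y)$ be the orthonormal polynomials of the two marginals of $Q_\infty$. Let $\mathbb E_\otimes$ denote expectation under the product of these marginals.

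By (4.7), $\mathbb E_{Q_\infty}=\mathbb E_\otimes$ in degree at most nine. Hence $N(\varphi_i\psi_j)=\mathbb E_\otimes\partial_m(\varphi_i\psi_j)=0$ for $i,j\ge1$ with $i+j\le9$. Expanding in the product basis gives
$$N(F)=\sum_{i\text{ odd}}N(\varphi_i)\,\mathbb E_\otimes[\varphi_iF]+\sum_{j\text{ odd}}N(\psi_j)\,\mathbb E_\otimes[\psi_jF]\qquad(\deg F\le9).$$

Substitute $F=r\varphi_i\psi_2$ with $i\in\{3,5\}$. The second sum vanishes, because $r$ is quadratic in $s$. In the first sum, only the term $y^2\sin^2\theta$ of $r$ survives integration against $\psi_2$. By (4.6),
$$0=N(\varphi_i)\sin^2\theta\ \mathbb E_\otimes[y^2\psi_2].$$
So $N(\varphi_3)=N(\varphi_5)=0$. Since $\cos\theta\ne0$, the same argument gives $N(\psi_3)=N(\psi_5)=0$.

Thus there is a linear function $n$ such that $N(F)=\mathbb E_\otimes[nF]$ whenever $\deg F\le5$. Taking $F=r^2n$ gives $\mathbb E_\otimes[r^2n^2]=0$, so $n=0$. This contradicts $N(\tau)=1$ and completes the proof of Lemma 2. ∎

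### 4.4 Centered Slabs

We prove Lemma 3. Let $\nu$ be $Q$ conditioned on $S=\{|\tau|\le b\}$. Then $P=(1+\alpha)Q-\alpha\nu$, with $\alpha\asymp\gamma$.

#### 4.4.1 Traces of Appell tensors

We begin in the latent coordinates, where $Q=q^{\otimes d}$ is isotropic. In this section $H_k$ denotes the Appell tensor of $Q$. Its entries are products $\prod_lh_{n_l}(x_l)$, where $n_l$ counts the occurrences of index $l$, and
$$h_0=1,\quad h_1=x,\quad h_2=x^2-1,\quad h_3=x^3-3x,\quad h_4=x^4-6x^2+3-\kappa.$$
Contracting two indices gives
$$\operatorname{tr}H_2=\|x\|^2-d,\qquad \operatorname{tr}H_3=(\|x\|^2-d-2)x,$$
$$\operatorname{tr}H_4=(\|x\|^2-d-4)xx^\top-(\|x\|^2-d-2+\kappa)I.\tag{4.8}$$
A trace can enlarge a Frobenius norm by $\sqrt d$. The next lemma shows that this loss does not occur here.

**Lemma 5.** *For every unit $u$ and $k\in\{2,3,4\}$, we have $\|G_{\operatorname{tr}H_k}(s)\|\lesssim1$ for almost every $s$.*

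*Proof.* Let $\phi_n(t)=\mathbb E_q[h_n(x)e^{itx}]$ and $\omega(t)=(1+ct^2)^{-1/2}$. The functions $h_nq$ and $xh_nq$ have total variation $O(1)$, so $|\phi_n|+|\phi_n'|\lesssim\omega$.

For a small universal $c$, we even have $|\phi_0|\le\omega$. This follows from Taylor's formula near zero and the variation bound near infinity. In between, it follows from compactness of the family of isotropic logconcave densities.

Put $r_l=\min\{1,(1+|t|)|u_l|\}$. The function $\phi_n$ has the parity of $n$, has bounded second derivative, and vanishes at zero for $n\ge1$. Consequently:

- For odd $n$, both $\phi_n(tu_l)$ and its $t$-derivative are $O(r_l\,\omega(tu_l))$.
- For even $n\ge2$, both are $O(r_l^2\,\omega(tu_l))$.
- For $n=0$, the derivative is $O(r_l^2\,\omega(tu_l))$.

Let $\Theta=\prod_l\omega(tu_l)$ and $J=1+\sum_lr_l^2$. Then $\Theta\lesssim e^{-c'J}$. Let $R$ belong to
$$\mathcal R=\{1,\ H_1,\ H_2,\ \operatorname{tr}H_2,\ \operatorname{tr}H_3,\ \operatorname{tr}H_4\},$$
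and put $\hat R(t)=\mathbb E_Q[Re^{it\tau}]$. By independence, a scalar, a vector entry $j$, and a matrix entry $(j,l)$ of $\hat R$ are respectively $O(J\Theta)$, $O(r_jJ\Theta)$ and $O(r_jr_lJ\Theta)$. Differentiation costs another factor $J$. Thus
$$\|\hat R\|+\|\hat R'\|\lesssim J^3\Theta\lesssim\Theta^{3/4}.$$

Since $\Theta\le\omega(t)$, this bound is square-integrable. Plancherel's theorem gives $\int(1+s^2)\|G_R(s)\|^2ds\lesssim1$. By Cauchy–Schwarz,
$$\mathbb E_Q\big\|\mathbb E_Q[R\mid\tau]\big\|\lesssim1.\tag{4.9}$$

Suppose every $u_l^2\le1/2$. Then the coordinates split into two groups, each carrying squared norm at least $1/4$. So $\Theta\le\omega(t/2)^2$, the function $\Theta^{3/4}$ is integrable, and Fourier inversion proves the lemma.

Otherwise, say $u_1^2>1/2$. Write $x=(x_1,x')$ and $\tau'=\tau-u_1x_1$. Each block of $\operatorname{tr}H_k$ is a sum of $O(1)$ terms $h_n(x_1)R(x')$ with $R\in\mathcal R$. The section function of such a term is
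$$|u_1|^{-1}\,\mathbb E\big[R(x')\,(h_nq)\big((s-\tau')/u_1\big)\big].$$
This is $O(1)$, because $h_nq$ is bounded and (4.9) applies to $x'$. If $\tau'=0$, use $\|\mathbb ER\|\le1$ instead. ∎

#### 4.4.2 An approximate eigenvector equation

Let $M=\mathbb E_\nu H_2=\mathbb E_\nu xx^\top-I$ and $U=\mathbb E_\nu H_4$. Let $D$ be the diagonal part of $M$. Inequality (3.1), the bound (4.4) for $Q$, and Lemma 5 give
$$\|M\|,\ \|U\|,\ |\operatorname{tr}M|,\ \|\operatorname{tr}U\|\lesssim1.$$
Since $|\tau|\le\gamma$ on $S$, Lemmas 4 and 5 also give $\mathbb E_\nu[\tau x]=O(\gamma)$ and $\mathbb E_\nu[\tau\operatorname{tr}H_3]=O(\gamma)$. By (4.8),
$$Mu=-u+O(\gamma),\qquad(\operatorname{tr}U)u=-(\operatorname{tr}M-2+\kappa)u+O(\gamma).\tag{4.10}$$

Under $\nu$, the density of $x_i$ is $q$ times an even logconcave function. Hence $-1\le M_{ii}\le0$. Put $\lambda_0=\operatorname{tr}M-2$. Since $\kappa\ge-2$, every unit vector $v$ satisfies
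$$\lambda_0+\kappa v^\top Dv=-2+\sum_iM_{ii}(1+\kappa v_i^2)\le-2+\sum_i(2v_i^2-1)_+\le-1.\tag{4.11}$$
This inequality takes the place of the moment-ratio monotonicity in [CV23].

The covariance of $P$ is $I-\alpha M$. Its fourth cumulant tensor is
$$T_0=\kappa\sum_ie_i^{\otimes4}-\alpha U-3\alpha^2\operatorname{Sym}(M\otimes M).$$
Up to a rotation, isotropizing applies $B=(I-\alpha M)^{-1/2}$. Here $B^2=I+\alpha M+O(\alpha^2)$. Therefore
$$T=B^{\otimes4}T_0=\kappa\sum_ie_i^{\otimes4}+O(\gamma),\tag{4.12}$$
and
$$\operatorname{tr}T=B\,T_0(B^2,\cdot,\cdot)\,B=\kappa I+\alpha(\kappa M+\kappa D-\operatorname{tr}U)+O(\alpha^2).$$
Combining this with (4.10), we obtain
$$\|W\|\lesssim1,\qquad (W-\kappa D)u=\lambda_0u+O(\gamma).\tag{4.13}$$
A sufficiently small isotropization error is absorbed in these error terms.

From now on we work in the isotropic coordinates, keeping the same $M$ and $D$. The normal moves by $O(\gamma)$, so (4.13) still holds.

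#### 4.4.3 Estimating the diagonal correction

Let $\Sigma_0=\mathbb E_Q[xx^\top\mid\tau=0]$. For a symmetric matrix $E$ with $\|E\|=1$, put
$$F=\langle xx^\top-\Sigma_0,E\rangle.$$
Then $G_F(0)=0$, and Fact C with (3.1) gives $\|F\|_Q\lesssim1$. Lemma 4 gives $\mathbb E_\nu F=O(\gamma)$. Hence
$$\Sigma_0=I+M+O(\gamma).\tag{4.14}$$

**Lemma 6.** *Under the assumptions of Lemma 3, either $\Sigma_1-\Sigma_2$ reveals $v$ at scale $\gamma/\theta$, or $\|\hat M-M\|\lesssim\theta$ for some $\hat M\in\{0,\Sigma_1-I\}$.*

*Proof.* If $\theta$ exceeds a constant, take $\hat M=0$. So assume $\theta$ is small in terms of $L$. We display the dependence on $L$ until it is fixed.

Let $Q_i$ and $\nu_i$ be $Q$ and $\nu$ re-weighted by $e^{-(w\cdot x)^2/\ell_i^2}$ and normalized. We first show that
$$\mathbb E_{Q_i}xx^\top=\Sigma_0+O_L(\theta).\tag{4.15}$$
Write $w\cdot x=\tau\cos\theta+y\sin\theta$, where $y$ is a coordinate orthogonal to $u$. For fixed $s$, let
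$$F_s=F\cdot\exp\big(-(s\cos\theta+y\sin\theta)^2/\ell_i^2\big).$$
The exponential factor and its $y$-derivative are $O_L\big((1+|s|/\theta)^{-3}(1+|y|)^3\big)$.

The unnormalized expectation of $F$ under $Q_i$ is $\int G_{F_s}(s)\,ds$. By Lemma 4, replacing $G_{F_s}(s)$ by $G_{F_s}(0)$ on $|s|\le c_0$ costs
$$O_L\Big(\int|s|(1+|s|/\theta)^{-3}ds\Big)=O_L(\theta^2).$$
On $|s|>c_0$, both integrals are $O_L(\theta^3)$. By Fubini's theorem, $\int G_{F_s}(0)\,ds$ is a multiple of $G_F(0)=0$. The normalizing constant is $\asymp\ell_i$, which proves (4.15).

By (4.15) and (4.2), $\mathbb E_{Q_i}(v\cdot x)^2\asymp1$. Also $\mathbb E_{Q_i}(w\cdot x)^2\asymp\ell_i^2$. Recall that $\tau=(w\cdot x)\cos\theta+(v\cdot x)\sin\theta$. For large $L$, the standard deviation of $\tau$ is therefore $\asymp\theta$ under $Q_1$ and $\asymp L\theta$ under $Q_2$. Setting $\alpha_i=Q_i(S)/(1-Q_i(S))$, we obtain
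$$\alpha_1\asymp\gamma/\theta,\qquad\alpha_2\asymp\gamma/(L\theta).$$
The re-weighted data distribution is $(1+\alpha_i)Q_i-\alpha_i\nu_i$. Thus
$$\Sigma_i=\Sigma_0+\alpha_iE_i+O_L(\theta),\qquad E_i=\mathbb E_{Q_i}xx^\top-\mathbb E_{\nu_i}xx^\top.\tag{4.16}$$

Apply (3.1) to $Q_i$ in direction $u$, and then to $Q$ in direction $w$. This gives
$$\|F\|_{\nu_i}\lesssim\|F\|_{Q_i}\lesssim\|F\|_Q\lesssim1.$$
In the second step, (3.1) covers the sections with $|w\cdot x|\le c$. Outside them, the normalized weight is $O(e^{-c^2/\ell_i^2}/\ell_i)=O(1)$. Hence $\|E_i\|\lesssim1$.

Under $\nu_1$, the density of $w\cdot x$ is a Gaussian times an even logconcave function. So $\mathbb E_{\nu_1}(w\cdot x)^2\le\ell_1^2$, and
$$\mathbb E_{\nu_1}(v\cdot x)^2\lesssim(\gamma^2+\ell_1^2)/\theta^2\lesssim C_1^{-2}+L^{-2}.$$
For large $C_1$ and $L$, it follows that $v^\top E_1v\gtrsim1$. By (4.16),
$$v^\top(\Sigma_1-\Sigma_2)v\ge\big(c-O(1/L)\big)\frac\gamma\theta-O_L(\theta),\qquad\|\Sigma_1-\Sigma_2\|\lesssim\frac\gamma\theta+O_L(\theta).$$

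Now fix $L$ large. If $\theta^2\le c_3\gamma$ for a small constant $c_3$, then $\Sigma_1-\Sigma_2$ reveals $v$. Otherwise $\alpha_1\lesssim\theta$, and (4.14) and (4.16) give $\|\Sigma_1-I-M\|\lesssim\theta$. ∎

*Proof of Lemma 3.* By Lemma 6, we may assume $\|\hat M-M\|\lesssim\theta$. Let $z=\Pi[Ww-T(\hat M,w,\cdot)]$. By (4.12),
$$z=\Pi\big[(W-\kappa D)w+\kappa\operatorname{diag}(M-\hat M)w\big]+O(\gamma).$$
Substitute $w=u-v\sin\theta+(1-\cos\theta)w$ in the first term and use (4.13). Since $\Pi u=v\sin\theta$, we get $\|z\|\lesssim\theta$ and
$$v\cdot z=(\lambda_0+\kappa v^\top Dv)\sin\theta+O\big(\theta\|Wv\|+\theta|\kappa|\,\|v\circ w\|+\gamma\big),$$
where $\circ$ is the entrywise product.

By (4.11), the first term is at most $-\sin\theta$. Since $\gamma\le\theta/C_1$, at least one of the following holds.

- $\|Wv\|\gtrsim1$. Then $W$ reveals $v$ at scale one.
- $|\kappa|\,\|v\circ w\|\gtrsim1$. By (4.12), $\|T(w,\cdot,\cdot,\cdot)\|\lesssim1$ and $\|T(w,v,\cdot,\cdot)\|=|\kappa|\,\|v\circ w\|+O(\gamma)$. So $T(w,\cdot,\cdot,\cdot)$ reveals $v$ at scale one.
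- $|v\cdot z|\gtrsim\theta$. Then $z$ reveals $v$ at scale $\theta$. ∎

### 4.5 Equal Classes without Identical Marginals

*Proof of Proposition 3.* Let $\phi$ be the standard Gaussian density. Choose even smooth functions $\chi_0,\dots,\chi_k$, supported in $1<|s|<2$, with $\int s^{2j}\chi_i=\mathbf 1_{i=j}$ for $i,j\le k$. Put
$$q_b=\phi+\sum_{j=0}^k\Big(\int_{-b}^bs^{2j}\phi\Big)\chi_j.$$
For small $b$, this is a $C^2$-small, compactly supported perturbation of $\phi$. It is therefore positive and logconcave. Its restriction to $|s|>b$ has mass one and matches the first $2k$ Gaussian moments.

Let $Q$ be proportional to $q_b$ along $u$, and standard Gaussian on $u^\perp$. Delete $\{|\tau|\le b\}$. The main theorem of [DKRS23], extending [DKS17], applies to any distribution that matches $2k$ Gaussian moments along a uniformly random hidden direction and is an independent standard Gaussian in the others. It says that distinguishing such a distribution from $N(0,I)$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $O_k(d^{-k/4})$.

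Given a learner's output $w$, query the mass of $\{|w\cdot x|\le b/2\}$. Under $N(0,I)$ this mass is at least $b/4$. Under $P$ it is at most $4\delta^2/b^2$ whenever the learner succeeds. For small $\delta$, this distinguishes the two distributions. ∎

## 5 Discussion and Future Directions

The model of [CV23] assumes symmetry, independence, identical marginals and alignment. When both classes have constant mass, alignment is never needed. Independence and identical marginals matter only when the classes have almost exactly equal mass. Several questions remain.

- **Small classes.** Can the running time be made polynomial in $1/\beta$? Lemma 4 deteriorates near the boundary of the support. There, deleting a slab can also resemble an affine change of coordinates.
- **Other symmetries.** Does Theorem 1 hold for every logconcave distribution with the symmetries of the cube, such as the uniform distribution on an $\ell_p$ ball? By Theorem 2, only centered slabs remain to be handled.
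- **Removing the list.** Can a single trajectory replace the branching step? This would bring the algorithm closer to the practicality of [CV23].
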